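# BLIND IDENTIFICATION OF GAUSSIAN WIENER SYSTEMS WITH FINITE-TO-ONE CHARACTERISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wiener systems whose input is not measured and whose non-linearity is not invertible. The inner signal is a stationary Gaussian sequence, scalar or vector, with non-singular finite-dimensional laws and an invertible covariance matrix at some non-zero lag. Among Gaussian systems with finite-to-one Borel characteristics, the law of the output is shown to determine the characteristic and the dimension and covariance function of the inner signal, up to orthogonal changes of coordinates and symmetries of the characteristic. No smoothness is required. In the scalar case, the joint law of two output samples already determines the characteristic up to reflection. For scalar systems with rational spectrum and a piecewise monotone characteristic from a known compact class, a consistent algorithm is given. If the number of pieces is known, and conditions of strict monotonicity, growth and asymmetry hold, it recovers the multivalued inverse at the rate $n^{-1/2}$ at all but countably many levels.

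**Key Words.** Wiener system, blind identification, non-invertible characteristic, correlated noise, non-linear independent component analysis.

## 1. INTRODUCTION

In a Wiener system, the response of a linear dynamic block is passed through a memoryless characteristic $m$. Greblicki and Hasiewicz [6] estimated $m^{-1}$ by regressing a Gaussian input on the output, and showed that correlated noise between the blocks does no harm. Their method needs a measured input and a strictly monotone $m$. For other characteristics, inverse regression recovers only the invertible part [5]. We show here that correlation of the inner signal can replace both requirements.

The published output-only results known to us assume that $m$ is known or is injective in some sense. Cambanis and Masry [3] reconstruct the inner covariance for a known $m$. The blind methods of [16], [17] are designed for invertible $m$. For injective $m$, uniqueness can be read from the canonical correlations of the normal law [12]; see also [15]. Non-linear independent component analysis of time series likewise assumes an injective mixing map [8], [9], [14]. For Gaussian sources it is a $C^2$ diffeomorphism in [8, Theorem 5]. Kivva et al. [11] identify a latent Gaussian mixture behind a piecewise affine map that is injective over some open set of outputs, and assume full injectivity to identify the map.

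Our general theorem (Section 3) needs injectivity nowhere. It applies to all Borel maps that take each value finitely many times, in any and unknown dimension, provided that the inner signal is Gaussian, non-singular, and has an invertible covariance matrix at one non-zero lag. It describes exactly which systems of this kind have the same output law. Section 4 treats the scalar system, where two samples suffice and dead zones and saturations are allowed. Section 5 gives an algorithm for the piecewise monotone scalar case and, under further assumptions, its rate.

The difficulty is that the output law is a mixture, with one term for each choice of preimages, and every term involves unknown changes of variables. If the coordinates were independent within each term, such a bivariate mixture would not be identifiable [7]. Correlation puts into each term a factor of the form $e^{u(y)w(y')}$. We separate these factors by means of Ax's transcendence theorem [2]. That theorem concerns holomorphic functions, but a passage to analytic closures makes it applicable to Borel data.

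## 2. THE WIENER SYSTEM

In [6], the inner signal is $V_t=W_t+Z_t$, where $W$ and $Z$ are the scalar responses of two stable finite-dimensional linear systems to independent white Gaussian sequences. We call this the *standard model*. More generally, let $\{V_t;\ t\in\mathbb Z\}$ be a stationary Gaussian sequence in $\mathbb R^s$, let $m:\mathbb R^s\to\mathbb R^d$ be Borel, and let

$$Y_t=m(V_t).$$

Only $\{Y_t\}$ is observed. An affine change of the inner signal can be absorbed into $m$, so we take $EV_0=0$ and $EV_0V_0^T=I$.

**Assumption 1.** For every finite $S\subset\mathbb Z$, the vector $V_S=(V_t)_{t\in S}$ has a non-singular covariance matrix. For some $l\ge1$, the matrix $R=EV_lV_0^T$ is invertible.

In the standard model the first condition is automatic, since $V$ has a spectral density. The second says that $V$ is not white.

The system is compared with a second one, $\tilde Y_t=\tilde m(\tilde V_t)$. Here $\tilde m$ is Borel and $\tilde V$ is a stationary Gaussian sequence in $\mathbb R^{\tilde s}$, normalized in the same way. Assumption 1 is not imposed on $\tilde V$. Let $\nu$ be the law of $Y_0$.

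**Assumption 2.** There is a Borel set $D\subset\mathbb R^d$ with $\nu(D)>0$ such that $m^{-1}(y)$ and $\tilde m^{-1}(y)$ are finite for all $y\in D$.

No bound on the number of preimages is required. When $D=\mathbb R^d$ is allowed, the characteristics are called *finite-to-one*. The symbol $\overset{d}{=}$ denotes equality in law.

## 3. THE GENERAL IDENTIFIABILITY THEOREM

### 3.1. Background

Throughout this section, Assumption 2 holds and $\tilde Y_0$ has the law $\nu$. By the Lusin–Novikov theorem [10, Theorem 18.10], $D$ splits into countably many Borel sets, called *cells*, with the following property. On each cell, the points of $m^{-1}(y)$ are listed without repetition by finitely many Borel maps $v(y)$, and likewise for $\tilde m$. These maps are the *branches*. Cells of $\nu$-measure zero are always discarded.

A branch is injective, so it maps Borel sets to Borel sets. If $\nu(B)=0$, then $v(B)\subset m^{-1}(B)$ is Lebesgue null. Hence there is a Borel function $J_v$ such that

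$$\operatorname{Leb}(v(B))=\int_BJ_v\,d\nu \tag{1}$$

for Borel subsets $B$ of the cell. After subdividing, we may assume that each $J_v$ is either positive throughout its cell or identically zero. Branches of the second kind have null range and are discarded. The remaining branches of $m$ have ranges of positive measure, and these ranges cover almost all of $m^{-1}(D)$. The same is done for $\tilde m$.

Suppose that $V_S$ has a density $\varphi_S$. On a product of cells $\prod_{t\in S}C_t$, the density of $Y_S$ with respect to $\nu^{\otimes S}$ is

$$\sum_{(v_t)}\varphi_S\big((v_t(y_t))_{t\in S}\big)\prod_{t\in S}J_{v_t}(y_t), \tag{2}$$

where $v_t$ runs over the branches on $C_t$. We shall show that each term of (2) must also occur in the corresponding sum for the second system.

### 3.2. Separation of the Terms

We use the following form of Ax's theorem [2]:

*If $f_1,\dots,f_r$, $r\ge1$, are holomorphic on a polydisc and linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

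Let $\Omega_1,\dots,\Omega_p$ be polydiscs, a point counting as a polydisc of dimension zero. Let $\mathcal R$ be the ring of finite sums of products $g_1(z_1)\cdots g_p(z_p)$, with $g_t$ holomorphic on $\Omega_t$. Call $q\in\mathcal R$ *separated* if it is a sum of functions of one $z_t$ each.

**Lemma 1.** Let $\sum_jc_je^{q_j}=0$ be a finite sum with $c_j,q_j\in\mathcal R$. Put two terms in the same class when $q_j-q_k$ is separated. Then the sum over each class vanishes.

*Proof.* Let $\mathcal F$ be the field of fractions of $\mathcal R$. We first show that if $q\in\mathcal R$ and $e^q\in\mathcal F$, then $q$ is separated.

Write $Ae^q=B$ with $A,B\in\mathcal R$ and $A\ne0$. Fix $t$, and let $w$ stand for all variables other than $z_t$. Only finitely many functions $g_1,\dots,g_M$ of $z_t$ occur in $A,B,q$. For $w$ in a non-empty open set we have $A(\cdot,w)\not\equiv0$. For these $w$, both $q(\cdot,w)$ and $e^{q(\cdot,w)}$ belong to $\mathbb C(g_1,\dots,g_M)$, a field of transcendence degree at most $M$.

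By Ax's theorem, these functions $q(\cdot,w)$ span, modulo constants, a finite-dimensional space over $\mathbb Q$. Such a space is countable. Thus, for fixed $z,z'\in\Omega_t$, the holomorphic function $w\mapsto q(z,w)-q(z',w)$ takes countably many values on an open set, and so is constant. As $t$ was arbitrary, $q$ is separated.

The rest is the classical argument for independence of exponentials. The exponential of a separated function lies in $\mathcal R$, so each class sum has the form $Ce^q$ with $C\in\mathcal R$. If some class sum is non-zero, choose a shortest non-trivial linear relation over $\mathcal F$ among exponentials from distinct classes. Dividing by its first term gives

$$1+\sum_{k=2}^rb_ke^{q_k-q_1}=0,\qquad r\ge2,\quad b_k\in\mathcal F\setminus\{0\}.$$

Differentiation in any coordinate produces a shorter relation over $\mathcal F$, which must be trivial. Hence $b_2e^{q_2-q_1}$ is a non-zero constant, and $e^{q_2-q_1}\in\mathcal F$. This contradicts the first part. □

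**Lemma 2.** Every set $A\subset\mathbb C^N$ can be covered by countably many holomorphic images of polydiscs, called *patches*, such that every entire function vanishing on $A$ vanishes on each patch. An entire function vanishing on a product $A_1\times\dots\times A_p$ then vanishes on every product of their patches.

*Proof.* The common zeros of any family of entire functions form an analytic set, and an analytic set is a countable union of complex manifolds [4, Section 5]. Apply this to the family of all entire functions vanishing on $A$, and cover the manifolds by countably many charts. The second assertion follows by treating one factor at a time. □

We now refine the cells. On a cell $C$, let $a(y)$ be the vector listing $v(y)$ and $J_v(y)$ for all branches of both $m$ and $\tilde m$. Let $A$ be the support of the image of $\nu|_C$ under $a$, and delete from $C$ the null set where $a(y)\notin A$. Patches are $\sigma$-compact, so $C$ splits into countably many Borel parts, each mapped by $a$ into one patch of $A$. From now on these parts are the cells. They do not depend on $S$.

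**Lemma 3.** Let $R$ be invertible. Let $S$ be a finite set that contains, with each $t$, at least one of $t-l$ and $t+l$. Suppose that $V_S$ is non-singular and $Y_S\overset{d}{=}\tilde Y_S$. Then $\tilde s=s$. Moreover, for any branches $v_t$ of $m$ on any cells $C_t$, $t\in S$, there are orthogonal matrices $O_t$ such that $O_tv_t$ is a branch of $\tilde m$ on $C_t$ and

$$(O_tV_t)_{t\in S}\overset{d}{=}\tilde V_S .$$

*Proof. Step 1: splitting into classes.* The vector $\tilde V_S$ is non-singular. Otherwise it would lie in a hyperplane, and by (1) the law of $\tilde Y_S$ on $\prod C_t$ would be carried by a $\nu^{\otimes S}$-null set. This is impossible, because (2) is positive.

So both output laws have densities of the form (2). Their difference is $G((a(y_t))_{t\in S})$, where $G=\sum c_je^{q_j}$ with polynomials $c_j,q_j$. It vanishes almost everywhere on the product of the unrefined cells. By continuity, $G$ vanishes on the product of the supports $A$, and by Lemma 2 on the product of the patches.

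By Lemma 1, the terms of the two densities fall into classes within which they balance. The exponents in one class differ by sums of functions of one $y_t$ each. All terms of (2) are positive, so every class contains terms of both systems.

*Step 2: branches in one class are affinely related.* Take the class of the given term $(v_t)$. Let $(v'_t)$ be any term of this class, belonging to the signal $V'$, which is either $V$ or $\tilde V$. Let $P$ and $P'$ be the inverse covariance matrices of $V_S$ and $V'_S$. Taking an increment of the exponents in $y_t$ and another in $y_u$, $u\ne t$, we get

$$\big(v_t(y)-v_t(y_0)\big)^TP_{tu}\big(v_u(z)-v_u(z_0)\big)=\big(v'_t(y)-v'_t(y_0)\big)^TP'_{tu}\big(v'_u(z)-v'_u(z_0)\big) \tag{3}$$

for all $y,y_0\in C_t$ and $z,z_0\in C_u$.

The ranges of the blocks $P_{tu}$, $u\ne t$, together span $\mathbb R^s$. Indeed, let $x$ be a vector supported on block $t$ and orthogonal to these ranges. Then $x'=Px$ is also supported on block $t$, and $P^{-1}x'=x$. Block $t+l$ or $t-l$ of the last equation reads $Rx'_t=0$ or $R^Tx'_t=0$. Hence $x'=0$ and $x=0$.

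The increments of $v_u$ span $\mathbb R^s$, since its range has positive measure. So (3) expresses every coordinate of $v_t$ as an affine function of $v'_t$:

$$v_t=L_tv'_t+b_t\quad\text{on }C_t. \tag{4}$$

The matrix $L_t$ is onto, because $v_t(C_t)$ has positive measure. It is injective on $v'_t(C_t)$, because $v_t$ is injective. By Fubini's theorem, a linear map with a non-trivial kernel is not injective on any set of positive measure. Hence $L_t$ is invertible. In particular $\tilde s=s$.

*Step 3: comparing Gaussian mixtures.* By (1) and (4), $J_{v'_t}=|\det L_t|^{-1}J_{v_t}$ almost everywhere. The term $(v'_t)$ therefore equals

$$g\big((v_t(y_t))_{t\in S}\big)\prod_{t\in S}J_{v_t}(y_t),$$

where $g$ is the density of the Gaussian vector $(L_tV'_t+b_t)_{t\in S}$.

The balance within the class now says that two finite sums of Gaussian densities agree on a set of positive measure. As in [11], they agree everywhere by analyticity. Distinct Gaussian densities are linearly independent [18]. Hence the density $\varphi_S$ of the given term also occurs on the side of the second system. For that term,

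$$(L_t\tilde V_t+b_t)_{t\in S}\overset{d}{=}V_S .$$

The normalization gives $b_t=0$ and $L_tL_t^T=I$. Put $O_t=L_t^T$. □

### 3.3. Identifiability

The matrices in Lemma 3 depend on the chosen branches. Stationarity removes this dependence.

**Theorem.** *Let Assumptions 1 and 2 hold, and let $\{Y_t\}\overset{d}{=}\{\tilde Y_t\}$. Then $\tilde s=s$, and there is a periodic sequence of orthogonal matrices $O_t$ such that*

$$\{O_tV_t\}\overset{d}{=}\{\tilde V_t\} \tag{5a}$$

*and*

$$\tilde m(O_tx)=m(x)\quad\text{for all }t\text{ and almost all }x\in m^{-1}(D). \tag{5b}$$

*If $\nu(D)=1$, then conversely (5a) and (5b) imply equality of the output laws. If, in addition, $m\circ O=m$ a.e. holds for no orthogonal $O\ne I$, then $O_t$ does not depend on $t$.*

*Proof.* For a branch $v$ of $m$, let $\mathcal O(v)$ be the set of orthogonal $O$ for which $Ov$ is a branch of $\tilde m$ on the same cell. It is finite, because the cell has finitely many branches and $Ov$ determines $O$.

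Assign a branch $v_t$ to every $t\in\mathbb Z$, in any way. Lemma 3 applies to each $S=\{-N,\dots,N\}$ with $N\ge l$. By compactness of $\prod_t\mathcal O(v_t)$, there is a sequence $O_t\in\mathcal O(v_t)$ satisfying (5a). Put $\tilde R=E\tilde V_l\tilde V_0^T$. Then $\tilde R=O_{t+l}RO_t^T$, so $\tilde R$ is invertible and

$$O_{t+l}=\tilde R\,O_tR^{-1}\quad\text{for all }t. \tag{6}$$

We now choose the assignment. Fix one branch $v^*$, let $\mathcal O(v^*)$ have $r$ elements, and put $T=l\cdot r!$. Set $v_t=v^*$ for $t\le0$. For $t>0$, arrange that each of the countably many branches appears in every residue class modulo $T$.

By (6), each sequence $(O_{t+jl})_{j\in\mathbb Z}$ is an orbit of a bijection. Its terms with $t+jl\le0$ take at most $r$ values, so the whole orbit is periodic with period at most $r$. Hence $O_{t+T}=O_t$ for all $t$.

It follows that every $O_t$ belongs to $\mathcal O(v)$ for every branch $v$. Thus $\tilde m(O_tx)=m(x)$ on the range of every branch, which proves (5b). The converse is immediate. Finally, when $\nu(D)=1$, (5b) gives $m\circ(O_t^{-1}O_0)=m$ a.e., which proves the last assertion. □

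**Corollary.** In the situation of the Theorem, let each of $V$ and $\tilde V$ have independent coordinate processes. Let the correlation functions $r_1,\dots,r_s$ of the coordinates of $V$ be such that $|r_1|,\dots,|r_s|$ are distinct functions. Then every $O_t$ is a signed permutation matrix.

*Proof.* Let $R_h$ and $\tilde R_h$ be the diagonal covariance matrices at lag $h$. By (5a), $\tilde R_h^2=O_tR_h^2O_t^T$ for all $h$. So $O_t^T$ maps each coordinate vector to a common eigenvector of the matrices $R_h^2$. These eigenvectors lie on the coordinate axes. □

For such sources, non-linear independent component analysis is therefore identifiable within the class of all finite-to-one Borel mixing maps.

## 4. THE SCALAR SYSTEM

Let $s=\tilde s=1$, and put $\rho=EV_0V_l$ and $\tilde\rho=E\tilde V_0\tilde V_l$. Here one bivariate law is enough, and flat parts of the characteristic can be recovered as well.

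**Theorem S.** *Let $0<|\rho|<1$ and $(Y_0,Y_l)\overset{d}{=}(\tilde Y_0,\tilde Y_l)$. Suppose that either*

*(i) $m$ and $\tilde m$ are finite-to-one, or*

*(ii) $m$ and $\tilde m$ are real-valued and locally absolutely continuous, have finite or infinite limits at $\pm\infty$, and $m$ is not constant.*

*Then $\tilde m(\sigma x)=m(x)$ a.e. for some $\sigma\in\{-1,1\}$. Moreover, either $\tilde\rho=\rho$, or $\tilde\rho=-\rho$ and $m$ is even a.e.*

*Proof.* We first check Assumption 2 in case (ii). By Banach's indicatrix formula, for bounded intervals $K$ and Borel sets $B$,

$$\int_{K\cap m^{-1}(B)}|m'(x)|\,dx=\int_B\#\big(K\cap m^{-1}(y)\big)\,dy. \tag{7}$$

The set $m^{-1}(y)$ is bounded unless $y$ is one of the two limits. Hence there is a Borel set $D$ with Lebesgue null complement over which both characteristics have finitely many preimages. By (7), $m'=0$ a.e. outside $m^{-1}(D)$, and likewise for $\tilde m$. Since $m$ is not constant, $\nu(D)>0$.

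In both cases, apply Lemma 3 with $S=\{0,l\}$. For any two branches $v,v'$ there are signs $\sigma\in\mathcal O(v)$ and $\sigma'\in\mathcal O(v')$ with $\tilde\rho=\sigma\sigma'\rho$. If $\tilde\rho=\rho$, the sets $\mathcal O(v)\subset\{-1,1\}$ intersect pairwise, so they have a common element. If $\tilde\rho=-\rho$, the choice $v'=v$ shows that both signs are common elements.

For each common element $\sigma$, we have $\tilde m(\sigma x)=m(x)$ a.e. on $m^{-1}(D)$. In case (i) this set is the whole line.

In case (ii), put $\bar m(x)=\tilde m(\sigma x)$. The set $\bar m^{-1}(D)$ contains almost all of $m^{-1}(D)$ and has the same Gaussian measure $\nu(D)$, so the two sets coincide up to a null set. Outside them, both derivatives vanish a.e. On them, $\bar m-m$ vanishes a.e., and therefore so does its derivative. Thus $\bar m-m$ is constant, and the constant is zero.

If both signs are common elements, $m$ is even a.e. □

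Class (ii) contains all characteristics admitted in [6]. It also contains all non-constant polynomials and all non-constant continuous piecewise linear functions with finitely many pieces, such as rectifiers, dead zones and saturations.

## 5. THE MINIMUM DISTANCE ALGORITHM

### 5.1. Identification Algorithm

Consider the standard model, with a lag $l$ at which $\rho\ne0$. For given $k$ and $L$, let $\mathcal M$ consist of the locally absolutely continuous functions $\mu:\mathbb R\to\mathbb R$ that have at most $k$ monotone pieces and satisfy

$$|\mu(0)|\le L,\qquad|\mu'(x)|\le L(1+|x|)^L\quad\text{a.e.}$$

This class is compact under locally uniform convergence.

Let $H_{\mu,\varrho}$ be the distribution function of $(\mu(\xi),\mu(\xi'))$, where $(\xi,\xi')$ is standard bivariate normal with correlation $\varrho$. Put $H=H_{m,\rho}$ and

$$\hat H(y,y')=\frac1n\sum_{t=1}^n1\{Y_t\le y,\ Y_{t+l}\le y'\}.$$

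The estimate $(\hat m,\hat\rho)$ is any element of $\mathcal M\times[-1,1]$ that minimizes $\|H_{\mu,\varrho}-\hat H\|_\infty$ to within $1/n$. If the choice is not measurable, probabilities below are outer probabilities.

A stationary Gaussian ARMA sequence is $\beta$-mixing at a geometric rate [13]. For such sequences, the empirical process indexed by quadrants converges weakly [1]. Hence, if $m\in\mathcal M$,

$$\|H_{\hat m,\hat\rho}-H\|_\infty\le2\|\hat H-H\|_\infty+1/n=O_P(n^{-1/2}). \tag{8}$$

### 5.2. Convergence

For the rate we need a further condition. Call $y$ *regular* if it belongs to the range of $m$ and is not the value at a turning point.

**Assumption 3.** The function $m$ has exactly $k-1$ turning points, is strictly monotone on the $k$ resulting intervals, and $|m(x)|\to\infty$ as $|x|\to\infty$. Over some open interval $I$ of regular levels there is a continuous branch $v_1$ with the following property: for every other continuous branch $v_j$ and all real $a,b$, the equation $v_j(y)=av_1(y)+b$ has at most countably many solutions in $I$.

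The condition on $I$ holds if $m$ takes the values of some interval only once. It also holds for every non-constant polynomial whose graph has no vertical axis of symmetry, because uncountably many solutions would force $m(ax+b)\equiv m(x)$. It excludes even functions.

Under Assumption 3, the regular levels form finitely many open intervals. Over each of them, $m^{-1}(y)$ consists of continuous, strictly monotone branches $v_i(y)$. They are the boundary points of $\{m\le y\}$. Let $\Phi_\rho$ and $\varphi_\rho$ be the standard bivariate normal distribution function and density. Writing $v_i=v_i(y)$ and $v'_j=v_j(y')$, we have

$$H(y,y')=\sum_{i,j}\epsilon_i\epsilon'_j\,\Phi_\rho(v_i,v'_j)+\cdots, \tag{9}$$

where $\epsilon_i,\epsilon'_j=\pm1$ are the orientations of the branches. The omitted terms are a constant and multiples of the univariate normal distribution function at the points $v_i$ and $v'_j$.

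The right-hand side of (9) is entire in these points and smooth in $\rho$. Let $g_i(y,y')$ be its partial derivative with respect to $v_i$. A displacement $\eta$ of the points over $y$, $\eta'$ of those over $y'$, and $\tau$ of $\rho$ leaves (9) unchanged to first order when

$$\sum_i\eta_i(y)g_i(y,y')+\sum_j\eta'_j(y')g_j(y',y)+\tau\,\partial_\rho H(y,y')=0. \tag{10}$$

**Lemma 4.** Let Assumption 3 hold. Let $I'\subset I$ be an open interval and $\mathcal L$ a set of regular levels. Suppose that (10) holds on $\mathcal L\times I'$ for some functions $\eta,\eta'$, not necessarily measurable, and that either

(a) $\eta'=0$ and $\tau=0$, or

(b) $\mathcal L=I'$ and $\eta'=\eta$.

Then $\tau=0$, and $\eta(y)=0$ for all but countably many $y\in\mathcal L$.

*Proof.* We may assume that $\mathcal L$ lies in one interval of regular levels. Apply Lemma 2 to the sets of vectors $(v(y),\eta(y))$, $y\in\mathcal L$, and $(v(y'),\eta'(y'))$, $y'\in I'$. In case (b), use the same patches for both. It suffices to consider polydiscs $\Omega,\Omega'$ whose patches each contain the vectors of uncountably many levels. On them, all $v_i$ and $v'_j$ are non-constant holomorphic functions, and (10) holds on $\Omega\times\Omega'$.

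Apply to (10) a directional derivative $\partial$ on $\Omega$ and a directional derivative $\partial'$ on $\Omega'$. Since $\partial_\rho\Phi_\rho=\varphi_\rho$, we obtain

$$\sum_{i,j}\epsilon_i\epsilon'_j\,\partial\partial'\Big[\big(\eta_i\,\partial_1\Phi_\rho+\eta'_j\,\partial_2\Phi_\rho+\tau\varphi_\rho\big)(v_i,v'_j)\Big]=0. \tag{11}$$

Each summand is $\varphi_\rho(v_i,v'_j)$ times an element of $\mathcal R$, so Lemma 1 applies. If $(i,j)$ is in the class of $(h,1)$, then $dv_i\otimes dv'_j=dv_h\otimes dv'_1$. This gives $v'_j=av'_1+b$, where $a,b$ are real because the branches are real at the levels of the patch. Assumption 3 forces $j=1$. Hence $v_i=v_h+b_i$, with distinct constants $b_i$.

In case (b), first take $\Omega=\Omega'$ and $h=1$. By Assumption 3, the class consists of $(1,1)$ alone. Take a small disc in a complex line on which $\partial v_1\ne0$, in both factors, and use $x=v_1$ as a coordinate. The class equation becomes

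$$\partial_x\big(\eta_1(x)\varphi_\rho\big)+\partial_{x'}\big(\eta_1(x')\varphi_\rho\big)+\tau\,\partial_x\partial_{x'}\varphi_\rho=0, \tag{12}$$

where $\varphi_\rho=\varphi_\rho(x,x')$. Put $\kappa=1/(1-\rho^2)$. Dividing by $\varphi_\rho$ and applying $\partial_x\partial_{x'}$ gives

$$\rho\Big(\frac{d\eta_1}{dx}(x)+\frac{d\eta_1}{dx}(x')\Big)+\tau\kappa(1+\rho^2)=0 .$$

So $\eta_1$ is affine, and (12) extends to all $x,x'$. Integration over real $x'$ shows that $\eta_1(x)e^{-x^2/2}$ is constant. Hence $\eta_1=0$ and $\tau=0$. Such discs pass through a dense set of points of $\Omega'$. Thus in both cases $\tau=0$ and $\eta'_1\equiv0$ on $\Omega'$.

Now take any $\Omega$ and $h$, with the local coordinate $x=v_h$ on a disc as above. The class of $(h,1)$ gives

$$\sum_i\epsilon_i\,\partial_x\big(\eta_i(x)\varphi_\rho(x+b_i,x')\big)=0 .$$

Up to a common non-zero factor, the $i$th term is $e^{\kappa\rho b_ix'}$ times an affine function of $x'$ whose slope is a non-zero multiple of $\eta_i(x)$. The $b_i$ are distinct, so all slopes vanish. Hence $\eta_h\equiv0$ on $\Omega$. □

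**Theorem A.** *In the standard model, let $\rho\ne0$ and let $m\in\mathcal M$ be non-constant. There are random signs $\sigma_n$ such that $\hat m(\sigma_n\,\cdot)\to m$ locally uniformly and $|\hat\rho|\to|\rho|$, in probability.*

*If Assumption 3 also holds, then $\hat\rho-\rho=O_P(n^{-1/2})$. Moreover, for all but countably many $y$ in the range of $m$, the Hausdorff distance between $m^{-1}(y)$ and the boundary of $\{x:\hat m(\sigma_nx)\le y\}$ is $O_P(n^{-1/2})$.*

*Proof.* Suppose that $H_{\mu_j,\varrho_j}\to H$ uniformly for a sequence in $\mathcal M\times[-1,1]$. Every limit point $(\mu,\varrho)$ of the sequence satisfies $H_{\mu,\varrho}=H$, by weak convergence of the laws. By Theorem S(ii), $\mu=m(\pm\,\cdot)$ and $|\varrho|=|\rho|$, with $\varrho=\rho$ if $m$ is not even. Compactness and (8) give the first assertion. They also give $\hat\rho\to\rho$ under Assumption 3.

For the rate, we find a finite set of levels on which (10) has only the trivial solution. Say that a finite set $F$ of regular levels *fixes* $y$ if the matrix $(g_i(y,y'))_{i,\ y'\in F}$ has independent rows. This property survives small changes of $y$ and of the elements of $F$.

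If no finite subset of an open interval $I'\subset I$ fixes $y$, then some $\eta(y)\ne0$ satisfies $\sum_i\eta_i(y)g_i(y,y')=0$ for all $y'\in I'$. By Lemma 4(a), there are only countably many such $y$. Let $X$ be the union of these countable sets over all $I'$ with rational endpoints.

Fix a regular level $y_0\notin X$. Choose $y_1\in I\setminus X$ and a finite set $F_0\subset I\setminus X$ that fixes $y_1$. Then $F_0$ fixes every point of some open interval $I_1\subset I$. Add $y_0$ to $F_0$.

Consider the linear system (10) with $\eta'=\eta$ and $y,y'\in I_1\cup F_0$. By Lemma 4(b), every solution has $\tau=0$, and $\eta=0$ on a dense subset of $I_1$. Each point of $F_0$ is fixed by finitely many points of that subset, since $F_0\cap X=\emptyset$. Hence $\eta=0$ on $F_0$.

Each equation involves finitely many unknowns. By linear duality, a coordinate that vanishes on all solutions is a finite linear combination of the equations. So there is a finite set $F$, with $F_0\subset F\subset I_1\cup F_0$, whose equations already force $\tau=0$ and $\eta=0$ on $F_0$. They then force $\eta=0$ on all of $F$, because $F_0$ fixes the points of $I_1$.

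Thus the smooth map

$$\big(\rho,\ (v_i(y))_{y\in F}\big)\longmapsto\big(H(y,y')\big)_{y,y'\in F} \tag{13}$$

defined by (9) has an injective differential at the true point. Near that point, the error in its arguments is bounded by a constant times the error in its values.

It remains to see that (13) applies to the estimate. With probability tending to one, $\hat m(\sigma_n\,\cdot)$ fails to be monotone in a prescribed small neighbourhood of each of the $k-1$ turning points of $m$. Having at most $k$ pieces, it is then monotone on each complementary interval. Since $|m|\to\infty$ and the levels in $F$ are regular, its sublevel set at each $y\in F$ has exactly one boundary point near each $v_i(y)$, with the same orientation, and no others. These points converge to $v_i(y)$ in probability. The rate now follows from (8). □

## 6. FINAL REMARKS

1. Some correlation is necessary. If $V$ is white, then $m$ can be composed with any Borel bijection preserving the Gaussian measure, and the output law does not change. Hence a standard model with a finite-to-one characteristic is identifiable from its output, in the class of finite-to-one characteristics and up to the stated symmetries, exactly when its inner signal is not white.

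2. For $s>1$, it is not enough that every direction of $V_0$ be correlated with some other sample. Let $V_t=(\xi_t,\zeta_t)$, where the pairs $(\xi_t,\zeta_{t+1})$ are independent standard normal pairs with correlation $1/2$. For every Borel function $e$ with values $\pm1$, the map $(\xi,\zeta)\mapsto(|\xi|,e(|\zeta|)\zeta)$ is at most two-to-one, and all these maps give the same output law.

3. Theorem S does not extend to all dimensions. Let $s=4$, with independent coordinate processes, and let $b\in\{0,1\}^4$ record the signs of the coordinates. Let the output consist of their four moduli and either $(-1)^{b_1b_2+b_3b_4}$ or $(-1)^{b_1b_3+b_2b_4}$. These two functions have the same mean and autocorrelation on the group $\{0,1\}^4$, so all two-sample output laws agree. Neither is a translate of the other, so (5b) fails. Under Assumption 1, the Theorem shows that longer output blocks distinguish the systems.

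4. Assumption 2 concerns both systems. Without it, one could append to $V$ an independent coordinate that $\tilde m$ ignores. Pure quantizers and periodic characteristics are not covered by our results.

5. The output determines the covariance of $V$, but not its division between $W$ and $Z$ or the phase of the linear block. As in [6], the scale of the inner signal is fixed by convention.

6. The algorithm of Section 5 requires a non-convex minimization. We make no claim about its computational cost.
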